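# Generalization of Gradient-Based Interpretations Has Width Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A saliency map that is accurate on the training set need not be accurate on test data. For networks with smooth activations, Choi and Farnia bound this gap by the product of a curvature factor and a capacity built from the $(2,1)$ norms of the weights. We show, under the same assumptions, that the curvature need only multiply the smaller $(2,4/3)$ norms. For fixed depth, bounded spectral norms, width $D$ and inputs of norm $\rho$, the bound on $n$ samples improves from $\rho D/\sqrt n$ to $(D+\rho D^{3/4})/\sqrt n$, up to logarithms. The result covers simple and integrated gradients, and it allows arbitrary biases and learned activations. We also prove that the exponent $3/4$ is optimal for both methods. The lower bound uses depth-four networks that all classify perfectly and have identical outputs on the data.

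## 1. Introduction

Simple gradients [8] and integrated gradients [9] explain a classifier through derivatives with respect to its input. Two networks with the same predictions can have very different derivatives. Guarantees for prediction therefore do not tell us how much data an explanation needs.

Choi and Farnia [3] formalized this question. Their main theorem bounds the interpretation generalization error by the spectrally normalized capacity of Bartlett, Foster and Telgarsky [2], multiplied by a factor that accounts for the curvature of the network. They take the larger bound as evidence that interpretation needs more data than prediction. Since they give no lower bound, the size of this extra cost remained open.

We reduce the extra cost and show that its dependence on width cannot be reduced further. Consider depth-four networks of width $D$ with bounded spectral norms, on inputs of norm of order $\sqrt D$. The bound of [3] guarantees a small constant gap after $\tilde O(D^3)$ samples. We show that the worst-case answer is $D^{5/2+o(1)}$. For comparison, $\tilde O(D^2)$ samples suffice for classification at a margin proportional to the input norm [2].

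The exponent comes from a simple observation. If the preactivations of a smooth layer change by $v$, the nonlinear part of the response has Euclidean norm $O(\|v\|_4^2)$. It is thus enough to approximate preactivations in $\ell_4$, which is cheaper than approximating them in $\ell_2$.

Our contributions are:

- An interpretation generalization bound in which curvature multiplies only the $(2,4/3)$ norms, with no explicit dependence on the hidden widths.
- A lower bound with the same width exponent, for both simple and integrated gradients.
- A family of networks with zero prediction gap and a constant interpretation gap.

## 2. Related Work

**Generalization of interpretations.** The closest result is Theorem 1 of [3], whose definitions we adopt. Ye and Farnia [15] later bounded the algorithmic stability of saliency maps under stochastic gradient descent. Their bounds depend on the number of iterations, whereas ours hold uniformly over a norm-bounded class. Yang, Yang and Xiang [14] bound the pseudo-dimension of network derivatives in terms of network size.

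**Norm-based bounds for prediction.** Spectrally normalized bounds were obtained by covering arguments in [2] and by Gaussian weight perturbations in [6]. Wei and Ma [13] use smoothness to obtain bounds involving empirical Jacobian norms. Daniely and Granot [4] obtain nearly optimal Frobenius-norm bounds for sigmoid and softplus networks of fixed depth. Shamir [7] gives a width-free bound for Lipschitz activations involving products of adjacent Frobenius norms. These results concern predictions rather than the Euclidean error of a gradient.

**Proof techniques.** We perturb weights as in [6], and turn Gaussian shifts into packing bounds as in the proof of the dual Sudakov inequality [5]. Finite covers of activations also appear in [7]. Lemma 1 combines Zhang's covers from mistake bounds [17] with matrix exponentiated gradient updates [11], which were used in a related way for quantum states in [1]. Our lower bound stores bits in a spectrally bounded first layer, as in [4, 12], and retrieves them with the classical line decoder for Reed–Muller codes [16].

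## 3. Preliminaries

### 3.1. Notation

We observe $n\ge2$ independent copies $(x_i,y_i)$ of a labeled example $(X,Y)$, where $X\in\mathbb R^d$ and $\|X\|_2\le\rho$ almost surely. For i.i.d. data, this is equivalent to the assumption in [3] that the data matrix almost surely has norm at most $B=\rho\sqrt n$.

For a matrix $W$, we write $\|W\|_2$ for the spectral norm and $\|W\|_{2,p}$ for the $\ell_p$ norm of its vector of Euclidean row norms. The letter $C$ and the symbols $O(\cdot)$ and $\lesssim$ refer to absolute constants. The symbol $\tilde O$ also hides logarithms.

A network of depth $L\ge2$ is a function

$$f(x)=W_L\phi_{L-1}\big(W_{L-1}\cdots\phi_1(W_1x)\big),\tag{1}$$

and $f_y$ is its score for class $y$. Each neuron of layer $k$ has a differentiable activation $\phi$ such that $|\phi'|\le\gamma_k$ and $\phi'$ is $\gamma_k$-Lipschitz. Activations may differ between neurons and may be learned. In particular, arbitrary biases are allowed.

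### 3.2. Gradient-based Saliency Maps

We treat all maps of the form

$$I(f,x,y)=A_x\int\nabla f_y(u)\,d\nu_x(u),\qquad \|A_x\|_2\le E,\tag{2}$$

where $A_x$ is a $d\times d$ matrix and $\nu_x$ is a probability measure on the ball of radius $\rho$. Neither depends on $f$. The two main cases are:

1. **Simple gradient.** Here $A_x$ is the identity, $\nu_x$ is the point mass at $x$, and $E=1$.
2. **Integrated gradients.** For a baseline $x^0$ in the ball, $A_x=\operatorname{diag}(x-x^0)$ and $\nu_x$ is uniform on the segment from $x^0$ to $x$. Then $E$ is a bound on $\|X-x^0\|_\infty$. Riemann-sum versions also have the form (2).

## 4. Generalization in Interpretation Tasks

Fix a network $f^*$ that minimizes the population classification risk.

**Definition 1** ([3]). *The interpretation loss and the interpretation generalization error of $f$ are*

$$\mathrm{Loss}_I(f,x,y)=\|I(f,x,y)-I(f^*,x,y)\|_2,$$

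$$\epsilon_{\rm gen}(f)=\mathbb E\,\mathrm{Loss}_I(f,X,Y)-\frac1n\sum_{i=1}^n\mathrm{Loss}_I(f,x_i,y_i).$$

Our upper bound remains valid if $I(f^*,x,y)$ is replaced by any fixed target $g(x,y)$.

## 5. Theoretical Bounds on Interpretation Generalization Error

Fix $s_k>0$, $r_k\ge1$ and $1\le t_k\le r_k^{3/4}$. Let $\mathcal F$ contain all networks (1), of any hidden widths, with

$$\|W_k\|_2\le s_k,\quad \|W_k\|_{2,1}\le s_kr_k\quad(k\le L),\qquad \|W_k\|_{2,4/3}\le s_kt_k\quad(k<L).$$

Every row of $W_k$ has norm at most $s_k$, so the last constraint is automatic when $t_k=r_k^{3/4}$. With $\gamma_L=1$, put

$$P_k=\prod_{j\le k}\gamma_js_j,\qquad \kappa=\rho\sum_{k<L}\frac{P_k}{\gamma_k},\qquad R=\sum_{k\le L}r_k,\qquad T=\sum_{k<L}t_k .$$

**Theorem 1.** *Let $I$ have the form (2), and suppose the interpretation loss is at most $c$. For every $\omega\in(0,1)$, with probability at least $1-\omega$, all $f\in\mathcal F$ satisfy*

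$$|\epsilon_{\rm gen}(f)|\le O\left(c\sqrt{\frac{\log(2/\omega)}n}+\frac{E\,P_L\,(R+\kappa T)\,\log^2 n\,\sqrt{\log(nd)}}{\sqrt n}\right).$$

*Proof.* See Appendix A.1. □

In this notation, Theorem 1 of [3] has the capacity

$$\kappa'\Big(\sum_kr_k^{2/3}\Big)^{3/2},\qquad \kappa'=\rho\sum_{k\le L}P_k,$$

in place of $R+\kappa T$. If $\gamma_k\ge1$ and $\kappa'\ge1$, our capacity is at most twice theirs, because $\kappa\le\kappa'$ and $T\le R\le(\sum_kr_k^{2/3})^{3/2}$. It can be polynomially smaller. For $\gamma_k=s_k=1$ and at most $D$ rows per matrix, the comparison is:

| Result | Capacity, up to logarithms |
|---|---|
| Choi and Farnia [3] | $\rho L^{5/2}D$ |
| Theorem 1 | $LD+\rho L^2D^{3/4}$ |

Some term that does not vanish with $\rho$ is necessary, so the bound of [3] cannot hold as stated for arbitrarily small $\kappa'$. To see this, take $X=0$, $f^*=0$, and $Y$ uniform on $2n$ classes. A linear network whose diagonal Jacobian indicates the unseen classes has simple-gradient gap at least $1/2$.

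Our second theorem shows that $3/4$ is the correct exponent. It uses one fixed activation,

$$\phi(z)=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1,\end{cases}\tag{3}$$

which satisfies our assumptions with $\gamma_k=1$. Let $\mathcal F_D$ consist of the two-class, depth-four networks with this activation, no biases, hidden widths at most $D$, and all spectral norms at most $5$.

**Theorem 2.** *Let $D$ be sufficiently large and let $\rho\ge6\sqrt D$. There are a dimension $d\le\rho^2D$, a distribution with $\|X\|_2\le\rho$ and $\|X\|_\infty\le6$, a perfect classifier $f^*\in\mathcal F_D$, and a finite family $\mathcal F_0\subset\mathcal F_D$ such that:*

1. *Every $f\in\mathcal F_0$ satisfies $f(X)=f^*(X)$ almost surely.*
2. *For simple gradients, and for integrated gradients with baseline $0$, every $n$ satisfies*

$$\mathbb E\max_{f\in\mathcal F_0}\epsilon_{\rm gen}(f)\ge\frac18\min\left\{1,\ \frac{\rho D^{3/4}}{\sqrt n}\,e^{-C\sqrt{\log D}\,\log\log D}\right\}.$$

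*Proof.* See Appendix A.2. □

On this class, Theorem 1 gives $\tilde O(\rho D^{3/4}/\sqrt n)$. The two bounds therefore match in $\rho$, $D$ and $n$, up to logarithms and a factor $D^{o(1)}$. In particular, the $(2,4/3)$ norm in Theorem 1 cannot be replaced by a $(2,p)$ norm with $p>4/3$. Theorem 2 also holds for a $C^\infty$ activation with $|\phi'|,|\phi''|\le1$, as explained at the end of its proof.

## 6. Conclusion

For activations with bounded first and second derivatives, the curvature cost of gradient-based interpretation is governed by the $(2,4/3)$ norm. This cost is present even among networks that make identical predictions.

Our lower bound concerns uniform convergence at depth four with $\rho\ge6\sqrt D$. It does not settle the optimal dependence on depth, the regime of smaller inputs, or the behavior of a particular training algorithm. Analytic activations may admit a smaller exponent.

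# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 1

The gradients of linear functions already fill a $d$-dimensional ball, so gradient vectors have no cover with entropy logarithmic in $d$. Our first lemma lets us cover the loss values instead.

**Lemma 1.** *Let $\mathcal A_1,\dots,\mathcal A_n:\mathbb R^p\to\mathbb R^d$ be linear contractions, let $g_i\in\mathbb R^d$, and let $0<\epsilon\le F$. There is a list of $K$ vectors in $\mathbb R^n$, with*

$$\log K\lesssim F^2\epsilon^{-2}\log(2n)\log(2p),$$

*that approximates every vector $(\|\mathcal A_iw-g_i\|_2)_{i\le n}$ with $\|w\|_2\le F$ to within $3\epsilon$ in each coordinate. The length $K$ depends only on $n,p,F,\epsilon$, and the list is a Borel function of $(\mathcal A_i,g_i)_i$.*

*Proof.* Rescale so that $F=1$. We describe the losses of $w$ by two sequences of updates.

Start with $\hat w=0$. Put $b_i=\mathcal A_i\hat w-g_i$ and $a_i=\mathcal A_i^\top b_i/\|b_i\|_2$, with $a_i=0$ if $b_i=0$. While some index and sign satisfy $\pm\langle a_i,w-\hat w\rangle>\epsilon$, replace $\hat w$ by $\hat w\pm\epsilon a_i$ and recompute. Each update lowers $\|w-\hat w\|_2^2$ by at least $\epsilon^2$, so there are at most $\epsilon^{-2}$ updates.

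At termination let $v=w-\hat w$ and $\mu_i=\|\mathcal A_iv\|_2^2$. Then $\|v\|_2\le1$ and $|\langle b_i,\mathcal A_iv\rangle|\le\epsilon\|b_i\|_2$. Hence

$$\Big|\,\|\mathcal A_iw-g_i\|_2-\sqrt{\|b_i\|_2^2+\mu_i}\,\Big|\le2\epsilon.\tag{4}$$

Next let $B_i=\mathcal A_i^\top\mathcal A_i$, start with $H=-(\log p)\mathrm{Id}$, and put $\hat\mu_i=\operatorname{tr}(e^HB_i)$. While some $i$ has $|\sqrt{\mu_i}-\sqrt{\hat\mu_i}|>\epsilon$, replace $H$ by $H+\tau B_i$, where

$$\tau=\frac{\epsilon\,\operatorname{sign}(\mu_i-\hat\mu_i)}{2\max\{\epsilon,\sqrt{\hat\mu_i}\}}.$$

The potential $\operatorname{tr}e^H-v^\top Hv$ is nonnegative and is initially at most $1+\log p$. At an update we have $|\mu_i-\hat\mu_i|\ge\epsilon\max\{\epsilon,\sqrt{\hat\mu_i}\}$ and $e^{\tau B_i}\preceq \mathrm{Id}+(\tau+\tau^2)B_i$. By the Golden–Thompson inequality $\operatorname{tr}e^{H+\tau B_i}\le\operatorname{tr}(e^He^{\tau B_i})$, the potential changes by at most

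$$\tau(\hat\mu_i-\mu_i)+\tau^2\hat\mu_i\le-\epsilon^2/4.$$

There are therefore at most $4(1+\log p)\epsilon^{-2}$ updates.

By (4), the final values $(\|b_i\|_2^2+\hat\mu_i)^{1/2}$ have error at most $3\epsilon$. They are determined by the index and sign of each update. List the outputs of all pairs of such sequences within the stated length bounds. □

**Normalization.** Divide the inputs by $\rho$ and each $W_k$ by $s_k$. If a neuron of layer $k$ has activation $\phi$ and has preactivation $b$ at $x=0$, give it the new activation

$$z\mapsto\frac{\phi(b+\rho P_kz/\gamma_k)-\phi(b)}{\rho P_k}.$$

The new network computes $(f(\rho x)-f(0))/(\rho P_L)$, so gradients are divided by $P_L$. Its activations in layer $k$ vanish at zero, are $1$-Lipschitz, and have $\beta_k$-Lipschitz derivative, where $\beta_k=\rho P_k/\gamma_k$. We call such activations *admissible*. After dividing $A_x$ by $E$ and the targets by $EP_L$, all losses are divided by $EP_L$.

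Increase each $\beta_k$ by $1/(L-1)$, and continue to write $\kappa=\sum_k\beta_k$. Since $T\le R$, this at most doubles

$$\Gamma=R+\kappa T.$$

Each normalized loss differs from the norm of its target by at most $1$. The Rademacher complexity of the loss class is therefore at most $1$, and we may assume $\Gamma\le\sqrt n$. Then $1\le\kappa\le\sqrt n$ and $\beta_k\ge n^{-1/2}$. Fix $\epsilon\in[n^{-1/2},1]$ and set

$$\eta=\epsilon/\kappa,\qquad N=n^3,\qquad\lambda=1+\log N\ge\sum_{j\le N}1/j.$$

**Lemma 2.** *There is a set $\mathcal S$ of assignments of admissible activations to $N$ neurons per hidden layer, with $\log|\mathcal S|\lesssim T^2\eta^{-2}\log n$, that has the following property. For every normalized $f$ there is a network $\bar f$ with an assignment from $\mathcal S$ such that*

$$\|\nabla f_y(x)-\nabla\bar f_y(x)\|_2\le10\epsilon\qquad\text{for all }y\text{ and all }\|x\|_2\le1.$$

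*The weight matrices of $\bar f$ are contractions, and their row norms $u_{kj}$ satisfy*

$$\sum_ju_{kj}^2\le r_k\quad(k\le L),\qquad \sum_jj\,u_{kj}^2\le r_k^2,\quad\sum_j\sqrt j\,u_{kj}^2\le t_k^2\quad(k<L).\tag{5}$$

*Proof.* Pad each hidden layer with zero weights to width at least $N$, and sort its neurons by decreasing row norm. We have $u_{kj}\le1$ in every layer. In hidden layers we also have $u_{kj}\le r_k/j$ and $u_{kj}\le t_kj^{-3/4}$. These imply (5). For its last inequality, use $\sqrt j\,u_{kj}^2\le t_k^{2/3}u_{kj}^{4/3}$.

The layer map $h\mapsto\phi_k(W_kh)$ preserves the unit ball, is $1$-Lipschitz, and has a $\beta_k$-Lipschitz Jacobian in spectral norm. Suppose other admissible activations change this map by at most $a_k$, and its Jacobian by at most $a_k'$, on the unit ball. Then each hidden state changes by at most $\sum_ka_k$. Telescoping the product of Jacobians shows that each gradient changes by at most

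$$\sum_ka_k'+\kappa\sum_ka_k.\tag{6}$$

Fix a hidden layer $k$. Put $M=\lceil t_k^2/\eta^2\rceil\le n^2$, $\zeta=\eta M^{-1/4}$ and $\bar u_j=t_kj^{-3/4}$. The preactivation of neuron $j$ lies in $[-\bar u_j,\bar u_j]$. We treat three ranges of $j$.

*For $j\le M$,* record $\phi$ and $\phi'$ on $\zeta\mathbb Z\cap[-\bar u_j,\bar u_j]$, rounded down to multiples of $\beta_k\zeta^2$ and $\beta_k\zeta$ respectively. Replace $\phi$ by a fixed admissible activation with the same record. By Taylor's theorem, its value changes by at most $4\beta_k\zeta^2$ on this interval, and its derivative by at most $3\beta_k\zeta$. The total number of grid points is at most $M+8t_kM^{1/4}/\zeta\le9M$. Each has $n^{O(1)}$ possible records.

*For $M<j\le N$,* replace $\phi$ by $z\mapsto\phi'(0)z$. The value and derivative change by at most $\beta_k\bar u_j^2$ and $\beta_k\bar u_j$. Here $\bar u_j\le\eta$ and $\sum_{j>M}\bar u_j^4\le\eta^4$.

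*For $j>N$,* replace $\phi$ by zero. The affected rows have total Frobenius norm at most $r_k/\sqrt N$.

We may thus take $a_k=5\beta_k\eta^2+r_k/\sqrt N$ and $a_k'=3\beta_k\eta+r_k/\sqrt N$. Then (6) is at most $3\epsilon+5\epsilon^2+2\kappa R/\sqrt N\le10\epsilon$.

Finally, delete the neurons with $j>N$. For $M<j\le N$, move the factor $\phi'(0)$ into column $j$ of the next matrix, so that the activation becomes the identity. These operations preserve the function and increase no row norm or spectral norm. The assignment of activations is now determined by the records, which gives the bound on $|\mathcal S|$. □

For the next two lemmas, fix a network $\bar f$ from Lemma 2, an input $\|x\|_2\le1$ and a class $y$. Write $W_k$, $z_k$ and $h_k$ for its weights, preactivations and hidden states, and let $D_k=\operatorname{diag}\phi_k'(z_k)$. Then

$$\nabla\bar f_y(x)=W_1^\top\delta,\qquad\delta=D_1W_2^\top D_2\cdots D_{L-1}W_L^\top\mathbf e_y.$$

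We perturb the forward and backward passes independently. Define diagonal covariance matrices by

$$(\Sigma_k)_{jj}^{-1}=\lambda\Big(\frac{T\sqrt j}{t_k\eta^2}+\frac{Rj}{r_k}\Big)\qquad(1\le k<L),$$

$$(\Sigma'_k)_{jj}^{-1}=\frac{4r_{k-1}}{r_k}\Big(\frac R{\epsilon^2}+\lambda j\,\mathbf 1_{k<L}\Big)\qquad(2\le k\le L).$$

Let $\tilde W_k=W_k+\Delta_k$ and $W_k'=W_k+\Delta_k'$. All columns of the noise matrices are independent, with laws $\mathcal N(0,\Sigma_k)$ and $\mathcal N(0,\Sigma_k')$ respectively. Let $\tilde z_k,\tilde h_k,\tilde D_k$ come from the forward pass with weights $\tilde W_k$, starting at $\tilde h_0=x$. Put

$$\tilde\delta=\tilde D_1W_2'^\top\tilde D_2\cdots\tilde D_{L-1}W_L'^\top\mathbf e_y.$$

**Lemma 3.** *We have $\mathbb E\big[\min\{1,\sum_{k<L}\|\tilde D_k-D_k\|_2\}^2\big]\le60\epsilon^2$.*

*Proof.* By construction, $\operatorname{tr}\Sigma_k\le r_k/R$ and $\|\Sigma_k\|_F\le\eta^2t_k/T$. Since

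$$\mathbb E\|\tilde h_k\|_2^2\le(1+\operatorname{tr}\Sigma_k)\,\mathbb E\|\tilde h_{k-1}\|_2^2,$$

all these second moments are at most $e$.

Put $v_k=\tilde z_k-z_k$ and $\xi_k=\Delta_k\tilde h_{k-1}$. Then

$$v_k=W_k(\tilde h_{k-1}-h_{k-1})+\xi_k,\qquad\|\tilde h_k-h_k-D_kv_k\|_2\le\tfrac12\beta_k\|v_k\|_4^2.$$

Let $J_{kl}=W_kD_{k-1}\cdots W_{l+1}D_l$, with $J_{kk}=\mathrm{Id}$. These are deterministic contractions. Unrolling the recursion and using $\|\cdot\|_4\le\|\cdot\|_2$ on the remainders gives

$$\|v_k\|_4\le\|G_k\|_4+\frac12\sum_{l<k}\beta_l\|v_l\|_4^2,\qquad G_k=\sum_{l\le k}J_{kl}\xi_l.\tag{7}$$

For any vectors $a,b$, expansion and Cauchy–Schwarz give

$$\tfrac12\big(\|a+b\|_4^4+\|a-b\|_4^4\big)\le\big(\|a\|_4^2+3\|b\|_4^2\big)^2.$$

Consequently $\mathbb E\|a+b\|_4^2\le\|a\|_4^2+3\mathbb E\|b\|_4^2$ when $a$ is fixed and $b$ is symmetric. A centered Gaussian vector $b$ with covariance $\Sigma$ satisfies $\mathbb E\|b\|_4^2\le\sqrt3\|\Sigma\|_F$. Given the earlier layers, $J_{kl}\xi_l$ is centered Gaussian with covariance $\|\tilde h_{l-1}\|_2^2J_{kl}\Sigma_lJ_{kl}^\top$. Applying these facts one term at a time yields

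$$\mathbb E\|G_k\|_4^2\le3\sqrt3\,e\sum_l\|\Sigma_l\|_F\le15\eta^2.$$

Set

$$Z=\kappa\sum_{k<L}\beta_k\|G_k\|_4^2,\qquad S_k=\kappa\sum_{l\le k}\beta_l\|v_l\|_4^2.$$

Then $\mathbb EZ\le15\epsilon^2$. Squaring and summing (7) gives $S_k\le2Z+S_{k-1}^2/2$. If $Z\le1/4$, induction from $S_0=0$ shows that $S_k\le4Z$. Hence $\min\{1,S_{L-1}\}\le4Z$ in all cases. The lemma follows because

$$\Big(\sum_k\|\tilde D_k-D_k\|_2\Big)^2\le\Big(\sum_k\beta_k\|v_k\|_4\Big)^2\le S_{L-1}.\qquad\square$$

**Lemma 4.** *If a fixed matrix $V$ with $N$ rows satisfies $\|V\|_2\le1$ and $\|V\|_F^2\le r_1$, then $\mathbb E\|V^\top(\tilde\delta-\delta)\|_2^2\le241\epsilon^2$.*

*Proof.* Define $\delta^\circ$ like $\delta$, with $\tilde D_k$ in place of $D_k$. Both vectors have norm at most $1$. Telescoping and Lemma 3 give $\mathbb E\|\delta^\circ-\delta\|_2^2\le240\epsilon^2$.

Now condition on the forward noise. Let $B_1=\tilde D_1V$, $B_k=\tilde D_kW_k'B_{k-1}$ and $Q_k=\mathbb E[B_kB_k^\top]$. For $2\le k<L$,

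$$Q_k=\tilde D_k\big(W_kQ_{k-1}W_k^\top+(\operatorname{tr}Q_{k-1})\Sigma_k'\big)\tilde D_k.$$

The covariances satisfy

$$\|\Sigma_k'\|_2\le\frac{\epsilon^2r_k}{4r_{k-1}R}\quad(k\le L),\qquad\operatorname{tr}\Sigma_k'\le\frac{r_k}{4r_{k-1}}\quad(k<L).$$

Since $\|W_k\|_F^2\le r_k$, a joint induction gives

$$\|Q_k\|_2\le1+\sum_{l=2}^k\frac{r_l}R\le2,\qquad\operatorname{tr}Q_k\le4r_k.$$

Telescoping once more,

$$(\tilde\delta-\delta^\circ)^\top V=\sum_{k=2}^Lw_k^\top\Delta_k'B_{k-1},$$

where $w_L=\mathbf e_y$ and $w_k=\tilde D_kW_{k+1}^\top w_{k+1}$. The vectors $w_k$ have norm at most $1$ and do not depend on the backward noise. The summands are therefore martingale differences. Their sum has mean zero and second moment at most

$$\sum_{k=2}^L\|\Sigma_k'\|_2\operatorname{tr}Q_{k-1}\le\epsilon^2.$$

Its cross term with $V^\top(\delta^\circ-\delta)$ vanishes in expectation, so the two bounds add. □

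**Proof of Theorem 1.** Fix the sample, with normalized matrices $A_i$, measures $\nu_i$ and targets $g_i$. Let $\ell(f)\in\mathbb R^n$ be the vector of losses of $f$, and put $\|a\|_n=\|a\|_2/\sqrt n$. We construct one probability measure that gives substantial mass to a small ball around every $\ell(f)$.

*The measure.* Let $\theta=(\tilde W_1,\dots,\tilde W_{L-1},W_2',\dots,W_L')$. An assignment in $\mathcal S$ and a value of $\theta$ determine the vectors $\tilde\delta_i=\int\tilde\delta(u,y_i)\,d\nu_i(u)$. Let $\Lambda$ be the positive diagonal $N\times N$ matrix with $\Lambda_{jj}^{-2}=1+\lambda j/r_1$. Put $p_i=\Lambda\tilde\delta_i$ if this vector has norm at most $2$, and $p_i=0$ otherwise.

The maps $U\mapsto\frac12A_iU^\top p_i$ are contractions on $N\times d$ matrices with the Frobenius norm. Apply Lemma 1 to them with $F^2=8\lambda r_1$. This gives a list of $K$ vectors, where

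$$\log K\lesssim r_1\epsilon^{-2}\log^2n\,\log(nd).$$

Let $\Pi_0$ be the centered Gaussian law of $\theta$ with column covariances $\Sigma_k,\Sigma_k'$. Define $\Pi$ by drawing a uniform assignment from $\mathcal S$, then $\theta\sim\Pi_0$, and then a uniform member of the resulting list. This measure does not depend on $f$.

*Mass near a given network.* Fix $f$ and its reduction $\bar f$. Let $\Pi_f$ be the law of $\theta$ in Lemmas 3 and 4, and put $\delta_i=\int\delta(u,y_i)\,d\nu_i(u)$. By Jensen's inequality, Lemma 4 also applies to $\tilde\delta_i-\delta_i$.

Both $V=W_1$ and $V=\Lambda$ satisfy the hypotheses of that lemma. Since $\|\delta_i\|_2\le1$, the choice $V=\Lambda$ shows that $\|\Lambda\tilde\delta_i\|_2>2$ with probability at most $241\epsilon^2$. Combining this with the choice $V=W_1$ gives

$$\mathbb E_{\Pi_f}\big\|(\Lambda^{-1}W_1)^\top p_i-W_1^\top\delta_i\big\|_2^2\le482\epsilon^2.$$

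With probability at least $1/2$, the root mean square of these $n$ errors is therefore at most $32\epsilon$. By (5), $U=2\Lambda^{-1}W_1$ has $\|U\|_F\le F$. Let $\mathcal E$ be the set of $\theta$ whose list, for the assignment of $\bar f$, contains a vector within $45\epsilon$ of $\ell(f)$ in $\|\cdot\|_n$. Lemmas 1 and 2 now give $\Pi_f(\mathcal E)\ge1/2$.

The law $\Pi_f$ is a shift of $\Pi_0$. By (5),

$$\begin{aligned}\log\mathbb E_{\Pi_0}\Big[\Big(\frac{d\Pi_f}{d\Pi_0}\Big)^2\Big]&=\sum_{k<L}\sum_j\frac{u_{kj}^2}{(\Sigma_k)_{jj}}+\sum_{k\ge2}\sum_j\frac{u_{kj}^2}{(\Sigma_k')_{jj}}\\&\le\lambda\Big(\frac{T^2}{\eta^2}+R^2\Big)+\frac{4R^2}{\epsilon^2}+4\lambda R^2\le\frac{9\lambda\Gamma^2}{\epsilon^2}.\end{aligned}$$

Cauchy–Schwarz gives $\Pi_0(\mathcal E)\ge\frac14e^{-9\lambda\Gamma^2/\epsilon^2}$. The ball of radius $45\epsilon$ about $\ell(f)$ thus has $\Pi$-mass at least

$$\frac{e^{-9\lambda\Gamma^2/\epsilon^2}}{4K|\mathcal S|}.$$

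*Entropy.* Such balls are disjoint when their centers are more than $90\epsilon$ apart. A maximal packing therefore bounds the covering number $\mathcal N$ by

$$\log\mathcal N\big(\{\ell(f)\},\|\cdot\|_n,90\epsilon\big)\lesssim\Gamma^2\epsilon^{-2}\log^2n\,\log(nd)\qquad(n^{-1/2}\le\epsilon\le1).$$

The loss vectors lie in a ball of radius $1$. Dudley's entropy integral, truncated at $90/\sqrt n$, bounds their empirical Rademacher complexity by

$$O\big(\Gamma\log^2n\,\sqrt{\log(nd)}/\sqrt n\big).$$

This holds for every sample. Undoing the normalization multiplies the bound by $EP_L$. Symmetrization and McDiarmid's inequality, applied to both signs of $\epsilon_{\rm gen}$, complete the proof. □

### A.2. Proof of Theorem 2

The auxiliary notation in this section is independent of that in Appendix A.1. Let $q=2^{\lceil\sqrt{\log_2D}\rceil}$, and let $m=q^s$ be the largest power of $q$ with $2m+6\le D$. Put $\zeta=3q^2m^{-1/4}$, and let $M$ be the largest power of two with $M\zeta^2\le\rho^2/2$. For large $D$,

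$$m\ge\frac D{3q},\qquad s\le\sqrt{\log_2D},\qquad15m\zeta^6\le\frac12,\qquad M\ge\frac{\rho^2\sqrt m}{36q^4}\ge m\log m.\tag{8}$$

In particular, $\zeta\le1$.

Index the coordinates of $\mathbb R^m$ by $\mathbb F_q^s$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Put $\chi_p(v)=(-1)^{\operatorname{Tr}\langle p,v\rangle}$ and $H=m^{-1/2}(\chi_p(v))_{p,v}$. The matrix $H$ is symmetric and orthogonal. With $\odot$ denoting the entrywise product,

$$H\mathbf 1=\sqrt m\,\mathbf e_0,\qquad H(\chi_p\odot Hu)=u(p+\cdot).\tag{9}$$

A *codeword* is a vector $u(v)=(-1)^{\operatorname{Tr}Q(v)}$, where $Q$ is a polynomial over $\mathbb F_q$ of total degree at most $q-2$. The nonzero points of $\mathbb F_q^s$ split into $m_0=(m-1)/(q-1)\ge m/q$ punctured lines through the origin. Since $\sum_{a\in\mathbb F_q}a^j=0$ for $0\le j\le q-2$, every codeword satisfies

$$u(p)=\prod_{v\in\ell}u(p+v)\qquad\text{for every }p\text{ and every punctured line }\ell.\tag{10}$$

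Call a matrix $U$ with codeword columns $u_1,\dots,u_M$ *good* if $\|U\|_2\le3\sqrt M$ and $\zeta\|Hu_t\|_\infty\le1$ for every $t$.

**Lemma 5.** *There is a set $\Omega\subset\{1,\dots,M\}\times\mathbb F_q^s$ with*

$$|\Omega|\ge\rho^2D^{3/2}e^{-C\sqrt{\log D}\,\log\log D}$$

*such that every sign pattern on $\Omega$ equals $(u_t(p))_{(t,p)\in\Omega}$ for some good $U$.*

*Proof.* The polynomials of degree at most $q-2$ are determined by their values. They form a space of dimension

$$K=\binom{q-2+s}s\ge\frac m{(2s)^s}.$$

Choose a set $J$ of $K$ points on which evaluation is a bijection onto $\mathbb F_q^K$.

For a uniformly random polynomial, interpolation shows that any six coordinates of $u$ are independent uniform signs. Hence $\mathbb E[uu^\top]=\mathrm{Id}$ and $\mathbb E[(Hu)_v^6]\le15$. By (8), the event $\zeta\|Hu\|_\infty\le1$ has probability at least $1/2$. Conditioned on this event, $\mathbb E[uu^\top]\preceq2\,\mathrm{Id}$.

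The matrix Chernoff inequality [10, Theorem 5.1.1] states that independent positive semidefinite $m\times m$ matrices $Y_t$ of norm at most $b$ satisfy

$$\mathbb E\Big\|\sum_tY_t\Big\|_2\le(e-1)\Big\|\sum_t\mathbb EY_t\Big\|_2+b\log m.$$

For $M$ independent conditioned codewords, it gives $\mathbb E\|U\|_2^2\le2(e-1)M+m\log m\le4.5M$. By Markov's inequality, $U$ is then good with probability at least $1/2$. Without the conditioning, $U$ is good with probability at least $2^{-M-1}$.

The unconditioned signs on $\{1,\dots,M\}\times J$ are uniform. Good matrices therefore realize at least $2^{MK-M-1}\ge2^{MK/2}$ patterns there, since $K\ge4$. This exceeds $\sum_{i\le MK/10}\binom{MK}i$. The Sauer–Shelah lemma gives a shattered set of size at least $MK/10$, and (8) gives the stated bound. □

**Lemma 6.** *Let $c_0=1$ and $c_i=4i(-1)^i$ for $i\ge1$. Every integer $w\ge0$ satisfies*

$$\sum_{i\ge0}c_i(w-i)_+^2=\mathbf 1\{w\text{ is odd}\}.$$

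*Proof.* We have $\sum_ic_iz^i=(1-z)^2/(1+z)^2$ and $\sum_jj^2z^j=z(1+z)/(1-z)^3$. Their product is $z/(1-z^2)$. Compare the coefficients of $z^w$. □

**Proof of Theorem 2.**

*The distribution.* Let $\mathcal H$ be an $M\times M$ sign matrix with $\mathcal H\mathcal H^\top=M\,\mathrm{Id}$. Draw $(t,p)$ uniformly from $\Omega$, and draw $Y$ independently and uniformly from $\{1,2\}$. The input is

$$(x^{\rm mem},x^{\rm gate},x^{\rm one},x^+,x^-,x^{\rm lab})=\big(\zeta\mathcal H^\top\mathbf e_t,\ 5\chi_p,\ \mathbf 1_m,\ 6,\ 6,\ 3(-1)^{Y-1}\big).$$

Its dimension is $M+2m+3\le\rho^2D$. Its entries have absolute value at most $6$, and its squared norm is at most $\rho^2/2+26m+81\le\rho^2$.

Define $f_1^*=\phi(\phi(\phi(x^{\rm lab})))$ and $f_2^*=\phi(\phi(\phi(-x^{\rm lab})))$. This network has two neurons per hidden layer and classifies perfectly.

For each good $U$ we build a scalar subnetwork $G$ in parallel with $f^*$, and set $f_y=f_y^*+G$ for both classes. These networks form $\mathcal F_0$. As we define the layers of $G$, we evaluate them at $\alpha x$, where $x$ is a data point and $1/4\le\alpha\le1$.

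*First layer.* Put

$$z=x^{\rm gate}+M^{-1}HU\mathcal Hx^{\rm mem},\qquad b=\langle\mathbf 1,x^{\rm one}\rangle/\sqrt m.$$

The preactivations are $z,-z,b,2b,x^+,x^-$. Including the neurons of $f^*$, the width is $2m+6$ and the spectral norm is at most $\sqrt{20}$.

At $\alpha x$ we have $z=\alpha(5\chi_p+\zeta Hu_t)$. Its entries have signs $\chi_p$ and magnitude at least $1$. Also $b=\alpha\sqrt m\ge1$. Therefore

$$o:=\phi(z)+\phi(-z)=(5\alpha-\tfrac12)\mathbf 1+\alpha\zeta\,\chi_p\odot Hu_t,$$

$$o':=\phi(2b)-\phi(b)=\alpha\sqrt m.$$

By (9), $(Ho)_v=\alpha\zeta u_t(p+v)$ for all $v\ne0$.

*Second layer.* For each punctured line $\ell$ and each $0\le i\le q-2$, use the preactivation

$$z_{\ell,i}=\frac1{2q}\Big(\frac{\zeta(q-1-2i)}{\sqrt m}\,o'-\sum_{v\in\ell}(Ho)_v\Big).$$

There are $m-1$ such neurons. Add two more, with preactivations $\phi(x^+)$ and $\phi(x^-)$. As linear maps of the first-layer outputs, the two terms defining $(z_{\ell,i})$ each have norm at most $1/\sqrt2$. The whole layer thus has spectral norm at most $2$.

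Let $w_\ell$ count the $v\in\ell$ with $u_t(p+v)=-1$. At $\alpha x$,

$$z_{\ell,i}=\frac{\alpha\zeta(w_\ell-i)}q\le1,\qquad\phi(z_{\ell,i})=\frac{\alpha^2\zeta^2}{2q^2}(w_\ell-i)_+^2.$$

*Third and fourth layers.* Put

$$\theta=\frac{2q^2}{\zeta^2m_0}\sum_{\ell,i}c_i\phi(z_{\ell,i}),\qquad\pi=\phi(\phi(x^+))-\phi(\phi(x^-)),$$

$$G=\phi(\theta+\pi)-\phi(\theta-\pi).$$

The weight vector of $\theta$ has norm at most $8q^4/(\zeta^2\sqrt m)<1$. The last two layers therefore have spectral norms at most $2$ and $\sqrt5$, and $f\in\mathcal F_D$. By Lemma 6 and (10),

$$\theta(\alpha x)=\alpha^2\sigma,\qquad\sigma=\mathbf 1\{u_t(p)=-1\}.$$

*The losses.* On the whole segment from $0$ to $x$ we have $\pi=0$, and hence $G=0$. This proves the first claim.

On the same segment, $\nabla G=2\phi'(\theta)\nabla\pi$. Writing $\mathbf e_\pm$ for the coordinate vectors of $x^\pm$, we obtain

$$\nabla G(\alpha x)=2\psi(\alpha)(\mathbf e_+-\mathbf e_-),$$

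where $0\le\psi\le1$ on $[0,1]$ and $\psi(\alpha)=\alpha^2\sigma$ for $\alpha\ge1/4$.

Both saliency maps are linear in the network, so the loss is the norm of the saliency map of $G$. It depends on the example only through $(t,p)$. The simple-gradient loss is $2\sqrt2\,\sigma$. The integrated-gradients loss is $12\sqrt2\int_0^1\psi$, and this integral is at most $1/4$ if $\sigma=0$ and at least $21/64$ if $\sigma=1$.

For either method, the two ranges of losses are more than $1$ apart. There is thus a constant $\tau$ such that the loss is at least $\tau+1/2$ when $\sigma=1$ and at most $\tau-1/2$ when $\sigma=0$.

*The gap.* Let $\mu$ be uniform on $\Omega$, and let $\hat\mu$ be the empirical distribution. By Lemma 5, some good $U$ has $\sigma=1$ exactly where $\mu>\hat\mu$. Since $\mu-\hat\mu$ sums to zero, the corresponding network satisfies

$$\epsilon_{\rm gen}(f)=\sum_\Omega(\mu-\hat\mu)(\mathrm{Loss}_I-\tau)\ge\tfrac12\|\mu-\hat\mu\|_1.$$

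If $n\le|\Omega|/2$, then $\|\mu-\hat\mu\|_1\ge1$. Otherwise, the centered sample count $Z$ of each point has variance $v\ge n/(2|\Omega|)\ge1/4$ and fourth moment at most $3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{v/7}$, so $\mathbb E\|\mu-\hat\mu\|_1\ge\sqrt{|\Omega|/(14n)}$. In both cases,

$$\mathbb E\max_{f\in\mathcal F_0}\epsilon_{\rm gen}(f)\ge\tfrac18\min\big\{1,\sqrt{|\Omega|/n}\big\}.$$

The size bound in Lemma 5 proves the second claim.

Finally, convolving (3) with a sufficiently narrow smooth probability density gives a $C^\infty$ activation with $|\phi'|,|\phi''|\le1$. This changes $\phi$ and $\phi'$ by uniformly small amounts. Because $\mathcal F_0$ and $\Omega$ are finite, the loss separation remains greater than $1$, and $f^*$ remains a perfect classifier. The identity $\pi=0$ on the data is unchanged. Both claims therefore hold for the smoothed activation as well. □
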